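\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\SW}{\textbf{\texttt{SW-DistMM}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\KL}{KL}

\title{\SW: Constrained Optimization over Directed Graphs at a Rate Independent of the Number of Agents and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

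\begin{document}
\maketitle

\begin{abstract}
This article studies $n$ agents on a directed graph who minimize a sum of nonsmooth convex functions subject to $m$ privately held convex constraints. The DC-DistADMM algorithm of Khatana and Salapaka solves this problem at the rate $O(1/k)$, but its error in the worst constraint is shown here to carry a factor $\sqrt n$. Entropic smoothing lowers the factor to $\sqrt{\ln m}$. A method of multipliers is developed that removes it. The method brings the objective and every constraint within relative accuracy $\varepsilon$ in $O(1/\varepsilon+\ln^5 m)$ steps. A step consists of one proximal evaluation per function, one projection per constraint and one network aggregation of $O(p)$ numbers, where $p$ is the dimension. On a graph of diameter $\Dm$ this amounts to $O(\Dm/\varepsilon)$ communication rounds once $1/\varepsilon\ge\ln^5 m$, which is optimal among span methods on every strongly connected digraph. An additive term of order at least $\ln^2 m$ is shown to be unavoidable for methods that treat the constraints symmetrically.
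\\\\
\textit{keywords}: Distributed optimization, constrained optimization, method of multipliers, directed graphs, quasi-Newton methods, communication complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $n$ agents exchange messages along the edges of a directed graph $\mathcal G(\mathcal V,\mathcal E)$. Agent $i$ knows a convex function $f_i:\R^p\to\R$, and each of $m\ge2$ closed convex sets $\K_j\subseteq\R^p$ is known to one agent. The agents have to agree on a solution of
\begin{align}\label{eq:prob}
&\minimize_{x\in\R^p}\ \ f(x):=\textstyle\frac1n\sum_{i=1}^n f_i(x)\\
&\text{subject to}\ \ x\in\K_j,\quad j=1,\dots,m.\nonumber
\end{align}
This covers the problem of \cite{KS}, in which each agent has a set constraint, linear equalities and linear inequalities. These can be merged into one set per agent, so that $m=n$. Alternatively, each linear constraint can be a set of its own, whose projection is explicit. A common decision is acceptable only if it nearly satisfies the constraints of \emph{every} agent. Infeasibility is therefore measured by
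\begin{align*}
\viol(x):=\max_{1\le j\le m}\dist(x,\K_j).
\end{align*}

Khatana and Salapaka \cite{KS} combined the alternating direction method of multipliers (ADMM) with push-sum averaging. For compact sets, and assuming a saddle point, they proved that the iterates of their algorithm DC-DistADMM converge, and that the ergodic objective error and residuals are $O(1/k)$ after $k$ iterations and $O(k\log k)$ communication rounds \cite[Theorems 3 and 4]{KS}. Jiang and Charalambous \cite{JC} replaced the approximate averaging by exact finite-time averaging, which takes a fixed number of rounds per iteration. Rokade and Kalaimani \cite{RK} obtained a geometric rate for smooth, strongly convex, unconstrained problems. Later work treats local nonlinear constraints \cite{XAG} and mixed affine constraints \cite{Yar}. Optimal methods are known for nonsmooth problems without private constraints \cite{Sca,Kov}.

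The constant in the $O(1/k)$ bound of \cite{KS} grows polynomially with $n$. In the worst constraint such growth is a property of the algorithm. ADMM gives every agent the weight $1/n$, so it responds slowly when only a few agents have active constraints. Its violation can be of order $\sqrt n/k$ for every penalty parameter, even with exact averaging (Theorem~\ref{thm:admm}).

Three general techniques reduce this dependence.
\begin{itemize}
\item Entropic smoothing \cite{Nes05} (see also \cite{Nem04}), applied to the maximum in an exact penalty function, reaches relative accuracy $\varepsilon$ in $O(\sqrt{\ln m}/\varepsilon)$ steps. Each step needs one aggregation of $O(p)$ numbers. To the author's knowledge this is the best available bound for general convex sets and messages of this size.
\item Minimax gradient methods \cite[Section 2.3]{NesBook}, \cite{LZ} have iteration counts free of $m$. They collect all $m$ gradients in one place, which on a general graph requires messages of up to $mp$ numbers.
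\item Ball acceleration \cite{CJJS} reduces the number of evaluations of individual functions, with bounds that contain powers of $\ln m$ as factors. For halfspaces, recent matrix-game algorithms \cite{KOS1,KOS2} use $\varepsilon^{-c}$ matrix-vector products with $c<1$, up to logarithmic factors. That gain is not available for general convex sets (Theorem~\ref{thm:span}).
\end{itemize}

The contribution of this article is the \textbf{\underline{S}oftmax-\underline{W}eighted \underline{Dist}ributed \underline{M}ethod of \underline{M}ultipliers} (\SW) and the following results.
\begin{enumerate}
\item[(i)] The objective error and the \emph{largest} constraint violation are $O(1/k)$, with no factor depending on $n$, $m$ or $p$ (Theorem~\ref{thm:main}). Relative accuracy $\varepsilon$ costs
\begin{align*}
O(1/\varepsilon+\ln^5 m)
\end{align*}
aggregations of $O(p)$ numbers (Corollary~\ref{cor:main}). This compares with $\Omega(\sqrt n/\varepsilon)$ for ADMM and $O(\sqrt{\ln m}/\varepsilon)$ for smoothing.
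\item[(ii)] The iterates converge to a solution for every choice of the parameters, and the sets need not be bounded (Theorem~\ref{thm:conv}). Under growth conditions, restarts give geometric or $O(1/k^2)$ rates (Theorem~\ref{thm:geo}).
\item[(iii)] The leading term $\Dm/\varepsilon$ in the number of rounds is optimal among span methods on every strongly connected digraph of diameter $\Dm$ (Theorem~\ref{thm:span}).
\item[(iv)] For symmetric methods the additive term cannot be of smaller order than $\ln^2m$ (Theorem~\ref{thm:add}). The best exponent, which lies between $2$ and $5$, is not determined here.
\end{enumerate}

The method draws on several earlier ideas. Its outer iteration is a proximal method of multipliers \cite{Roc} with a nonquadratic penalty \cite{Eck}, and it uses the relative error test and extragradient step of Solodov and Svaiter \cite{SS}. Its inner iteration uses Broyden's update \cite{Bro}. Learning a Jacobian from the failed steps of a proximal extragradient method is an idea of Jiang, Jin and Mokhtari \cite{JJM}. The closest argument is that of Karmarkar, O'Carroll and Sidford \cite{KOS1} for matrix games: model updates are charged to a Frobenius norm, and changes of the local geometry are charged to the movement of the proximal iterates. For general convex sets there is no matrix to learn, since the Jacobian of a projection can have full rank and can jump. The observation used here is that this irregular part has norm $O(1)$ and need not be learned. The factor $\ln m$ comes entirely from a covariance matrix that has small trace and varies slowly.

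Section~\ref{sec:form} fixes notation and assumptions, and Section~\ref{sec:method} describes the method. Section~\ref{sec:conv} states the convergence results and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\section{Definitions, Problem Formulation and Assumptions}\label{sec:form}
\subsection{Definitions and Notation}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The projection onto $\K_j$ is $\Pi_j$, and $\mathcal N_j(x)$ is the normal cone of $\K_j$ at $x$. For families $a=(a_1,\dots,a_m)$ and $t=(t_1,\dots,t_n)$ of vectors in $\R^p$, put
\begin{align*}
\|a\|_\infty:=\max_j\|a_j\|,\qquad |t|^2:=\textstyle\frac1n\sum_i\|t_i\|^2 .
\end{align*}
For a proper closed convex $\varphi$, let $\prox_\varphi(x):=\argmin_v\{\varphi(v)+\frac12\|v-x\|^2\}$. The following facts are standard \cite{BC}. The vector $x-\prox_\varphi(x)$ is a subgradient of $\varphi$ at $\prox_\varphi(x)$. As a function of $x$ it is $1$-Lipschitz, and it is the gradient of the convex function $\min_v\{\varphi(v)+\frac12\|v-x\|^2\}$. In particular, $x-\Pi_j(x)$ is the gradient of $\frac12\dist(x,\K_j)^2$.

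\begin{definition}(Softmax Penalty)
Given $\beta>0$, let
\begin{align*}
\Phi(a)&:=\textstyle\frac1\beta\ln\big(\frac1m\sum_je^{\beta\|a_j\|^2/2}\big),\\
q_j(a)&:=\textstyle e^{\beta\|a_j\|^2/2}\big/\sum_le^{\beta\|a_l\|^2/2},\\
h(a)&:=\textstyle\sum_jq_j(a)a_j,\\
H(a)&:=\textstyle\beta\big(\sum_jq_j(a)a_ja_j^\top-h(a)h(a)^\top\big).
\end{align*}
\end{definition}
The function $\Phi$ is convex, its gradient has the blocks $q_j(a)a_j$, and
\begin{align}\label{eq:philow}
\Phi(0)=0,\quad \Phi(a)\ge\max\big\{0,\ \tfrac12\|a\|_\infty^2-\tfrac{\ln m}\beta\big\}.
\end{align}

\begin{definition}(Bregman Distance)
$D_\Phi(a,b):=\Phi(a)-\Phi(b)-\sum_jq_j(b)\ip{b_j}{a_j-b_j}$.
\end{definition}
Let $\KL(q\|q'):=\sum_jq_j\ln(q_j/q'_j)$. Substituting the formula for $q_j$ gives
\begin{align}\label{eq:kl}
\beta D_\Phi(a,b)=\KL(q(b)\|q(a))+\tfrac\beta2\textstyle\sum_jq_j(b)\|a_j-b_j\|^2.
\end{align}

\subsection{Problem Formulation}
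\begin{assump}\label{ass:cvx}
The functions $f_i:\R^p\to\R$ are convex, and the sets $\K_j$ are closed and convex.
\end{assump}
\begin{assump}\label{ass:kkt}
There are $x^*\in\bigcap_j\K_j$, $\nu_i^*\in\partial f_i(x^*)$ and $\lambda_j^*\in\mathcal N_j(x^*)$ with
\begin{align}\label{eq:kkt}
\textstyle\frac1n\sum_i\nu_i^*+\sum_j\lambda_j^*=0 .
\end{align}
\end{assump}
Then $x^*$ solves \eqref{eq:prob}. Write $f^*:=f(x^*)$, and let $X^*$ be the solution set. Assumption~\ref{ass:kkt} holds whenever the consensus and linear constraints have Lagrange multipliers, as is assumed in \cite{KS}. The bounds below involve
\begin{align*}
\Lambda:=\sum_j\|\lambda_j^*\|,\qquad
L(x):=\Big(\frac1n\sum_i\max_{\nu\in\partial f_i(x)}\|\nu\|^2\Big)^{1/2}.
\end{align*}

\begin{remark}\label{rem:slater}
These quantities hide no factor $n$ or $m$. If all $f_i$ are $\bar L$-Lipschitz, then $L(x)\le\bar L$. If the feasible set contains a ball with center $x_0$ and radius $r_0$, then $r_0\|\lambda_j^*\|\le\ip{\lambda_j^*}{x^*-x_0}$. Summing over $j$ and using \eqref{eq:kkt} gives $\Lambda\le L(x^*)\|x^*-x_0\|/r_0$.
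\end{remark}

\subsection{Consensus ADMM}
For later comparison, consider one set per agent and no dualized linear constraints. With exact averaging, penalty $\gamma>0$ and scaled multipliers $u_i$, DC-DistADMM is the iteration
\begin{equation}\label{eq:admm}
\begin{aligned}
x_i^{k+1}&=\argmin_{x\in\K_i}\{f_i(x)+\tfrac\gamma2\|x-y^k+u_i^k\|^2\},\\
y^{k+1}&=\textstyle\frac1n\sum_i(x_i^{k+1}+u_i^k),\\
u_i^{k+1}&=u_i^k+x_i^{k+1}-y^{k+1}.
\end{aligned}
\end{equation}
Each $u_i$ accumulates the residuals of agent $i$. The usual analysis controls only the mean square of the $u_i$. By \eqref{eq:philow}, a method that controls $\Phi$ instead controls every accumulated residual.

\section{The Proposed \SW\ Method}\label{sec:method}
The method has two parameters $\gamma,\beta>0$. All agents hold the same vector $w^k$. Agent $i$ keeps a vector $t_i^k$, and the holder of $\K_j$ keeps a vector $s_j^k$. Initially $s^0=0$ and $t^0=0$. For $y\in\R^p$ define
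\begin{align}
e_j^k(y)&:=y+s_j^k-\Pi_j(y+s_j^k),\nonumber\\
r_i^k(y)&:=y+t_i^k-\prox_{f_i/\gamma}(y+t_i^k),\nonumber\\
g_k(y)&:=h(e^k(y))+\textstyle\frac1n\sum_ir_i^k(y),\nonumber\\
\psi_k(y)&:=g_k(y)+32(y-w^k).\label{eq:psi}
\end{align}
The map $g_k$ is the gradient of a convex function. Indeed, $h(e^k(y))$ is the gradient of $\Phi(e^k(y))$, which is a log-sum-exp of squared distances, and each $r_i^k$ is the gradient of a convex function. Hence $\psi_k$ has a unique zero $y^\circ$, and
\begin{align}\label{eq:mono}
\ip{\psi_k(y)}{y-y^\circ}\ge32\|y-y^\circ\|^2\quad\text{for all }y.
\end{align}
Iteration $k$ finds a point $y^k$ with
\begin{align}\label{eq:rel}
\|\psi_k(y^k)\|\le16\|y^k-w^k\|,
\end{align}
and then sets
\begin{equation}\label{eq:outer}
\begin{gathered}
s^{k+1}=e^k(y^k),\qquad t^{k+1}=r^k(y^k),\\
w^{k+1}=w^k-g_k(y^k)/32 .
\end{gathered}
\end{equation}
The output after $k$ iterations is $\widehat y^{\,k}:=\frac1k\sum_{l=0}^{k-1}y^l$. It is the same at every agent, so there is no consensus error.

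\subsection{Finite-time Aggregation}
An \emph{evaluation} at a common point $y$ makes $g_k(y)$ and $\|e^k(y)\|_\infty$ known to all agents. It takes one projection per set and one proximal step per function. The network then averages $2p+1$ numbers (the numerator and denominator of $h$, and the $r_i^k$) and computes one maximum. The method communicates only through evaluations. Arithmetic is exact throughout.

\begin{assump}\label{ass:graph}
The graph $\mathcal G$ is fixed and strongly connected. Its diameter is $\Dm$.
\end{assump}

The next statement records two standard implementations. The second is finite-time ratio consensus \cite{SH,JC}, and it uses the same locally chosen weights as \cite{KS}.

\begin{proposition}\label{prop:agg}
Under Assumption~\ref{ass:graph}, an evaluation can be carried out with $O(p)$ numbers per edge and round
\begin{enumerate}
\item[(a)] in $2\Dm$ rounds, if the agents have distinct labels and a shortest-path tree has been set up once;
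\item[(b)] in $2n'$ rounds, without labels, given a bound $n'\ge n$ and column-stochastic weights that are positive on the edges and on the diagonal.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Partial sums, counts and maxima travel to a root along the tree, and the root floods the result.

(b) Let $\mathcal P$ be the weight matrix and $u\in\R^n$ the data. Agent $i$ observes the sequence $(\mathcal P^lu)_i$, $l\ge0$, which satisfies a monic linear recurrence of order at most $n'$. The difference of two such sequences satisfies one of order at most $2n'$. The first $2n'$ terms therefore determine the sequence and its limit $\pi_i\sum_ju_j$, where $\pi>0$ is the normalized Perron vector. Dividing by the limit for $u=\mathbf 1$ gives the average. The maximum is flooded at the same time.
\end{proof}
If only an upper bound $\bar\Dm$ on the diameter is known, as in \cite{KS}, the agents can flood the largest in-degree $d_{\max}$ and take $n'=(1+d_{\max})^{\bar\Dm}$.

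\subsection{The $y$ Update}
The Lipschitz constant of $g_k$ can be of order $\beta\|e^k(y)\|_\infty^2$, which is about $\ln m$ for the relevant values of $\beta$. A fixed number of gradient steps is therefore not enough to ensure \eqref{eq:rel}. The agents instead keep a common positive semidefinite matrix $B$ as a model of $H(e^k(y))$, and carry it from one iteration to the next. For a base point $z$ in iteration $k$, put
\begin{align*}
A(z)&:=\|e^k(z)\|_\infty+\beta^{-1/2},\qquad
\varrho(z):=\frac1{14\beta^2A(z)^3},\\
\mathcal B(z)&:=\{B=B^\top\succeq0:\ \|B\|_F\le\beta A(z)^2\}.
\end{align*}
The Frobenius projection $\Pi_{\mathcal B(z)}$ symmetrizes a matrix, deletes its negative eigenvalues and rescales it if necessary.

Algorithm~\ref{alg:main} gives the method. Each pass through its inner loop is called a \emph{trial} and costs one evaluation. A trial is \emph{rejected}, \emph{boundary} or \emph{final}. Trials of the last two kinds are \emph{accepted}.

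\begin{algorithm}[t]
\small
\DontPrintSemicolon
\textbf{Input:} $\gamma>0$, $\beta>0$, a common point $w^0$\;
\textbf{Initialize:} $s^0=0$, $t^0=0$, $B=0$\;
\For{$k=0,1,2,\dots$}{
$z\leftarrow w^k$; evaluate at $z$\;
\Repeat{the trial is final}{
$d\leftarrow\argmin\limits_{\|d\|\le\varrho(z)}\ \ip{\psi_k(z)}{d}+\frac12d^\top(32I+B)d$\;
$y\leftarrow z+d$; evaluate at $y$\;
$\xi\leftarrow g_k(y)-g_k(z)-Bd$\;
\uIf{$\|\xi\|>8\|d\|$}{
$B\leftarrow\Pi_{\mathcal B(z)}(B+\xi d^\top/\|d\|^2)$ \quad(rejected)\;}
\uElseIf{$\|d\|=\varrho(z)$}{
$z\leftarrow y$ \quad(boundary)\;}
\Else{$y^k\leftarrow y$ \quad(final)\;}
}
update $s,t,w$ by \eqref{eq:outer}\;
}
\caption{\SW}\label{alg:main}
\end{algorithm}

\section{Convergence Results for \SW}\label{sec:conv}
Assumptions~\ref{ass:cvx}--\ref{ass:graph} hold throughout this section. Let $R>0$ satisfy $R\ge\|w^0-x^*\|$, and define
\begin{align}\label{eq:E}
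E^2:=32R^2+\frac{2\ln m}\beta+\frac{L(x^*)^2+\Lambda^2}{\gamma^2},\quad \kappa:=\beta E^2 .
\end{align}
Note that $\kappa\ge2\ln2>1$. The first lemma bounds the variation of $H$ in two ways.

\begin{lemma}\label{lem:H}
Let $\|a\|_\infty,\|b\|_\infty\le A$, where $\beta A^2\ge1$. Then $H(a)\succeq0$, $\|H(a)\|_F\le\beta A^2$, and
\begin{align}
\|H(a)-H(b)\|_F&\le5\beta A^2\sqrt{2\beta D_\Phi(a,b)},\label{eq:Hbreg}\\
\|H(a)-H(b)\|_F&\le7\beta^2A^3\|a-b\|_\infty.\label{eq:Hlip}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:H}.\end{proof}

\begin{lemma}[\textbf{Rejected trials improve the model}]\label{lem:model}
In iteration $k$, let $\|z'-z\|\le\varrho(z)$ and $H':=H(e^k(z'))$. Then $H'\in\mathcal B(z)$ and $\|H'-H(e^k(z))\|_F\le\frac12$. Every rejected trial with base point $z$ lowers $\|B-H'\|_F^2$ by at least $16$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

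\begin{lemma}[\textbf{The $y$ update}]\label{lem:inner}
The inner loop of iteration $k$ terminates, and \eqref{eq:rel} holds. Every base point satisfies $\|z-w^k\|\le3\|y^k-w^k\|$. The sum of $\|d\|^2$ over the accepted trials is at most $\frac92\|y^k-w^k\|^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:inner}.\end{proof}

\begin{lemma}[\textbf{Bounded total movement}]\label{lem:energy}
For every $k\ge0$,
\begin{multline}\label{eq:energy}
32\|w^k-x^*\|^2+\big(\|s^k\|_\infty-\Lambda/\gamma\big)^2\\
+\sum_{l<k}\big(2D_\Phi(s^l,s^{l+1})+24\|y^l-w^l\|^2\big)\le E^2 .
\end{multline}
\end{lemma}
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

\begin{theorem}[\textbf{Convergence of the iterates}]\label{thm:conv}
For all $\gamma,\beta>0$, the sequences $w^k$, $y^k$ and $\widehat y^{\,k}$ converge to the same solution of \eqref{eq:prob}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

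\subsection{Sub-linear Rate of Convergence}
\begin{theorem}[\textbf{Rate in the worst constraint}]\label{thm:main}
For all $\gamma,\beta>0$ and $k\ge1$, the output satisfies $\|\widehat y^{\,k}-x^*\|\le E/2$ and
\begin{align}
\viol(\widehat y^{\,k})&\le\frac{E+\Lambda/\gamma}k,\label{eq:viol}\\
-\Lambda\viol(\widehat y^{\,k})\le f(\widehat y^{\,k})-f^*&\le\frac{32\gamma^2R^2+L(\widehat y^{\,k})^2}{2\gamma k}.\label{eq:obj}
\end{align}
The first $k$ iterations together use at most
\begin{align}\label{eq:count}
3k+10^6\kappa^5
\end{align}
evaluations.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The choice $\beta=(\ln m)/R^2$ removes $m$ from $E$, and hence from \eqref{eq:viol} and \eqref{eq:obj}, for every $\gamma$. The number of constraints then appears only in the additive term of \eqref{eq:count}.

\begin{corollary}[\textbf{Complexity}]\label{cor:main}
Let $G>0$ satisfy $G\ge L(x)+\Lambda$ whenever $\dist(x,X^*)\le3R$. Take $\gamma=G/R$ and $\beta=(\ln m)/R^2$. Then
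\begin{align}\label{eq:tuned}
\viol(\widehat y^{\,k})\le\frac{7R}k,\qquad |f(\widehat y^{\,k})-f^*|\le\frac{17GR}k .
\end{align}
Thus, for $0<\varepsilon\le1$, the agents obtain a common point $y$ with $\viol(y)\le\varepsilon R$ and $|f(y)-f^*|\le\varepsilon GR$ after
\begin{align*}
O(1/\varepsilon+\ln^5m)
\end{align*}
evaluations, with an absolute implied constant.
\end{corollary}
\begin{proof}
Here $E^2\le35R^2$, $\Lambda/\gamma\le R$ and $\kappa\le35\ln m$. Also $\|\widehat y^{\,k}-x^*\|\le3R$, so $L(\widehat y^{\,k})\le G$. Apply Theorem~\ref{thm:main}, and take $k=\lceil17/\varepsilon\rceil$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:agg}(a), the number of rounds is $O(\Dm(1/\varepsilon+\ln^5m))$. With either implementation, $k$ iterations take $O(k)$ rounds, against $O(k\log k)$ in \cite{KS}. That particular saving is due to exact averaging, as in \cite{JC}.
\end{remark}

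\begin{remark}
A bound on the worst constraint can be turned into exact feasibility. In the situation of Remark~\ref{rem:slater}, let $\viol(y)\le\delta$. The point $(r_0y+\delta x_0)/(r_0+\delta)$ is a convex combination of $\Pi_j(y)$ and a point of the ball, for every $j$, so it is feasible. If $x_0$ and $r_0$ are known, \eqref{eq:tuned} therefore yields feasible points with objective error $O(1/k)$, again with no factor depending on $m$.
\end{remark}

\begin{remark}
The constant in the additive term is large and has not been optimized. The result concerns the order of the complexity, and no claim is made about performance at moderate accuracy. Each agent also stores and diagonalizes a $p\times p$ matrix, which is never transmitted.
\end{remark}

\subsection{Geometric Rate of Convergence}
With $G$ as in Corollary~\ref{cor:main}, let $M(x):=f(x)-f^*+2G\viol(x)$. The lower bound in \eqref{eq:obj} holds at every point (Appendix~\ref{app:main}), so $M(x)\ge\max\{|f(x)-f^*|,\,G\viol(x)\}$.

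\begin{assump}\label{ass:growth}
There are $\mu>0$ and $\theta\in\{1,2\}$ such that $M(x)\ge\mu\dist(x,X^*)^\theta$ for all $x$.
\end{assump}
The case $\theta=1$ holds by Hoffman's error bound if $f$ is piecewise linear and the sets are halfspaces or hyperplanes. The case $\theta=2$ holds if $f$ is strongly convex. A standard restart argument (see, e.g., \cite{RdA}) transfers Corollary~\ref{cor:main} to both cases.

\begin{theorem}[\textbf{Rates under growth}]\label{thm:geo}
Let Assumption~\ref{ass:growth} and the hypothesis on $G$ in Corollary~\ref{cor:main} hold, with $R,G,\mu,\theta$ known. Let $0<\delta<\mu R^\theta$ and $S:=\lceil\frac1\theta\log_2(\mu R^\theta/\delta)\rceil$. Then $S$ successive runs of \SW\ produce a point with $M\le\delta$. The number of evaluations is
\begin{align*}
O\big((G/\mu+\ln^5m)S\big)&\quad\text{if }\theta=1,\\
O\big(G/\sqrt{\mu\delta}+S\ln^5m\big)&\quad\text{if }\theta=2 .
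\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:geo}.\end{proof}

\section{Worst-case Comparisons}\label{sec:lower}
This section compares the upper bounds with three families of hard instances. In each of them $f_i\equiv0$, so that $L\equiv0$ and $\Lambda=0$. All methods start at the origin, and a feasible point of norm at most $R$ exists. Corollary~\ref{cor:main} applies to these instances with any $G>0$.

\subsection{Comparison with DC-DistADMM}
\begin{theorem}[\textbf{ADMM loses a factor $\sqrt n$}]\label{thm:admm}
Let $n\ge2$ and $k\ge\sqrt n$. There is an instance with $p=2$ and one compact set per agent on which, for every $\gamma>0$, every convex combination $y$ of the iterates $y^0,\dots,y^k$ of \eqref{eq:admm} satisfies
\begin{align*}
\viol(y)\ge\sqrt n\,R/(4k).
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:admm}.\end{proof}

\subsection{Optimality of the Leading Term}
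\begin{definition}(Span Method)
Each agent holds a collection of vectors, initially $\{0\}$. Between rounds it may, any number of times, add a linear combination of its vectors, or the image of one of them under one of its own projections or proximal maps. In a round it may send any of its vectors to its out-neighbors. Its output is one of its vectors.
\end{definition}
The scalar coefficients are unrestricted. \SW\ is a span method, because the range of $B$ lies in the span of earlier common vectors. The next bound adapts the chain construction of \cite{AS,Sca}.

\begin{theorem}[\textbf{Lower bound on every graph}]\label{thm:span}
Let $\mathcal G$ be a strongly connected digraph with $n\ge2$, and let $m\ge2$ and $T\ge0$. There is an instance with $m$ compact sets on which every output $y$ of a span method after $T$ rounds satisfies
\begin{align*}
\viol(y)\ge\frac R{4(\lfloor T/\Dm\rfloor+1)} .
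\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:span}.\end{proof}
For span methods in unrestricted dimension, the round complexity of the task in Corollary~\ref{cor:main} is therefore $\Theta(\Dm/\varepsilon)$ whenever $1/\varepsilon\ge\max\{8,\ln^5m\}$.

\subsection{Necessity of an Additive Term}
Consider halfspaces $\K_j=\{x:\ip{a_j}x\ge b\}$ with $\|a_j\|=1$ and a common offset $b$.
\begin{definition}(Symmetric Method)
The common vectors after $l$ aggregations, including the output, lie in a subspace $\mathcal U_l$, where $\mathcal U_0=\{0\}$ and
\begin{align*}
\mathcal U_{l+1}=\mathcal U_l+\operatorname{span}\big\{\textstyle\sum_j\varphi_l(\Pi_{\mathcal U_l}a_j)\,a_j\big\}.
\end{align*}
The real-valued functions $\varphi_l$ are arbitrary and may depend on the instance.
\end{definition}
In such a method, two constraints receive equal weights as long as no common vector distinguishes them. On these instances ADMM, entropic smoothing and \SW\ are all symmetric. The next proof uses a chain with decreasing multiplicities. Related lower bounds, without the gain from the number of constraints, appear in \cite{CJJS,KoSh}.

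\begin{theorem}[\textbf{Lower bound on the additive term}]\label{thm:add}
Let $C\ge1$. Suppose that, for every $\varepsilon>0$, a symmetric method reaches $\viol\le\varepsilon R$ within $C/\varepsilon+Z(m)$ aggregations on all such instances with at most $m$ halfspaces. Then $Z(m)=\Omega(C^{-2}\ln^2m)$ as $m\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:add}.\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
The $O(1/k)$ guarantee for constrained optimization over directed graphs can be made to hold for every constraint at once, with messages of size $O(p)$ and with no factor depending on the number of agents or constraints. The number of constraints costs only an additive polylogarithmic term, and the leading term is optimal among span methods on every graph. Three questions remain open: the exact exponent of the additive term, a version that tolerates approximate averaging and time-varying graphs, and a version that stores only a few vectors per function and constraint.

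\appendix
\subsection{Proof of Lemma~\ref{lem:H}}\label{app:H}
The matrix $H(a)/\beta$ is a covariance matrix with trace at most $A^2$. This gives the first two claims. Put
\begin{align*}
\delta_1:=\|q(a)-q(b)\|_1,\qquad\delta_2:=\textstyle\sum_jq_j(b)\|a_j-b_j\| .
\end{align*}
Then $\|h(a)-h(b)\|\le A\delta_1+\delta_2$. For $\|u\|,\|v\|\le A$ one has $\|uu^\top-vv^\top\|_F\le2A\|u-v\|$. So the second moments in the definition of $H$ differ by at most $A^2\delta_1+2A\delta_2$, and the products $hh^\top$ differ by at most $2A(A\delta_1+\delta_2)$. Since $\sqrt\beta A\ge1$,
\begin{align}\label{eq:Hbasic}
\|H(a)-H(b)\|_F\le\beta A^2\big(3\delta_1+4\sqrt\beta\,\delta_2\big).
\end{align}

Pinsker's inequality $\delta_1^2\le2\KL(q(b)\|q(a))$, Jensen's inequality and \eqref{eq:kl} give $\delta_1^2+\beta\delta_2^2\le2\beta D_\Phi(a,b)$. Now \eqref{eq:Hbreg} follows from \eqref{eq:Hbasic} and the Cauchy--Schwarz inequality.

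The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in a direction $v$ has $\ell_1$ norm $\sum_jq_j|v_j-\sum_lq_lv_l|\le\|v\|_\infty$. The exponents $\beta\|a_j\|^2/2$ and $\beta\|b_j\|^2/2$ differ by at most $\beta A\|a-b\|_\infty$. Hence both $\delta_1$ and $\sqrt\beta\,\delta_2$ are at most $\beta A\|a-b\|_\infty$, and \eqref{eq:Hbasic} gives \eqref{eq:Hlip}. \qed

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}
Drop the index $k$, and write $A=A(z)$ and $\varrho=\varrho(z)$. Then $\beta A^2\ge1$ and $\varrho\le\beta^{-1/2}$. Each $e_j$ is $1$-Lipschitz, so $\|e(y)\|_\infty\le A$ whenever $\|y-z\|\le\varrho$. Lemma~\ref{lem:H} gives $H'\in\mathcal B(z)$ and, for all such $y$,
\begin{align}\label{eq:local}
\|H(e(y))-H'\|_F\le\frac{\|y-z'\|}{2\varrho}\le1 .
\end{align}
For $y=z$ the middle term is at most $\frac12$.

Let $\|d\|\le\varrho$ and $y_\tau:=z+\tau d$ for $0\le\tau\le1$. The function $\tau\mapsto\frac12\|e_j(y_\tau)\|^2$ has derivative $\ip{e_j(y_\tau)}d$. Therefore, with all quantities taken at $y_\tau$,
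\begin{align*}
\dot q_j=\beta q_j\ip{e_j-h(e)}d,\qquad\textstyle\sum_j\dot q_je_j=H(e)d .
\end{align*}
The path $\tau\mapsto g(y_\tau)$ is Lipschitz, and for almost every $\tau$ its derivative is
\begin{align*}
H(e(y_\tau))d+\textstyle\sum_jq_j\dot e_j+\frac1n\sum_i\dot r_i .
\end{align*}
Each of the last two terms has norm at most $\|d\|$. Integrating and using \eqref{eq:local},
\begin{align}\label{eq:secant}
\|g(z+d)-g(z)-H'd\|\le3\|d\| .
\end{align}

In a rejected trial $\|\xi\|>8\|d\|$. Hence $d\ne0$, and \eqref{eq:secant} gives $\|(B-H')d\|\ge5\|d\|$. The matrix $B':=B+\xi d^\top/\|d\|^2$ agrees with $B$ on $d^\perp$ and satisfies $B'd=g(z+d)-g(z)$. Thus
\begin{multline*}
\|B'-H'\|_F^2-\|B-H'\|_F^2\\
=\frac{\|(B'-H')d\|^2-\|(B-H')d\|^2}{\|d\|^2}\le9-25 .
\end{multline*}
Projecting $B'$ onto the closed convex set $\mathcal B(z)$, which contains $H'$, does not increase its distance from $H'$. \qed

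\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Drop the index $k$. The optimality condition for $d$ is $\psi(z)+(32I+B)d+\zeta d=0$, where $\zeta\ge0$, and $\zeta=0$ if $\|d\|<\varrho(z)$. By \eqref{eq:psi}, the point $y=z+d$ satisfies
\begin{align}\label{eq:psiy}
\psi(y)=\xi-\zeta d .
\end{align}

In an accepted trial, $\ip d{y-y^\circ}\le\|d\|^2/4$. This is clear if the left side is not positive. Otherwise \eqref{eq:mono} and \eqref{eq:psiy} give $32\|y-y^\circ\|^2\le8\|d\|\|y-y^\circ\|$, so that $\|y-y^\circ\|\le\|d\|/4$, and the inequality follows again. Expanding $\|z-y^\circ\|^2=\|y-y^\circ-d\|^2$ now yields
\begin{align}\label{eq:fejer}
\|y-y^\circ\|^2+\tfrac12\|d\|^2\le\|z-y^\circ\|^2 .
\end{align}
All base points thus lie within $\|w-y^\circ\|$ of $y^\circ$. On that ball $\varrho$ has a positive lower bound, so \eqref{eq:fejer} allows only finitely many boundary trials. Lemma~\ref{lem:model} with $z'=z$ allows only finitely many rejected trials at each base point. Hence the loop terminates.

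In the final trial $\zeta=0$. So $\|\psi(y)\|\le8\|d\|$, and $\|y-y^\circ\|\le\|d\|/4$ by \eqref{eq:mono}. Consequently
\begin{align*}
\|d\|&\le\|z-y^\circ\|+\|y-y^\circ\|\\
&\le\|w-y^\circ\|+\tfrac14\|d\|\le\|y-w\|+\tfrac12\|d\| .
\end{align*}
Thus $\|d\|\le2\|y-w\|$. This proves \eqref{eq:rel} and gives $\|w-y^\circ\|\le\frac32\|y-w\|$. Every base point is within $2\|w-y^\circ\|$ of $w$. By \eqref{eq:fejer}, the sum of $\|d\|^2$ over the accepted trials is at most $2\|w-y^\circ\|^2$. The last two claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
Let $x_j^k:=\Pi_j(y^k+s_j^k)$ and $v_i^k:=\prox_{f_i/\gamma}(y^k+t_i^k)$. By \eqref{eq:outer},
\begin{equation}\label{eq:opt}
\begin{aligned}
y^k-x_j^k&=s_j^{k+1}-s_j^k, & s_j^{k+1}&\in\mathcal N_j(x_j^k),\\
y^k-v_i^k&=t_i^{k+1}-t_i^k, & \gamma t_i^{k+1}&\in\partial f_i(v_i^k).
\end{aligned}
\end{equation}
Define $F_k:=\frac1n\sum_if_i(v_i^k)$ and
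\begin{align*}
U_k&:=16\|w^k-x^*\|^2+\Phi(s^k)+\tfrac12|t^k|^2,\\
\Xi_k&:=D_\Phi(s^k,s^{k+1})+\tfrac12|t^{k+1}-t^k|^2+12\|y^k-w^k\|^2,\\
c_k&:=\textstyle\frac1\gamma\big(\sum_j\ip{\lambda_j^*}{s_j^k}+\frac1n\sum_i\ip{\nu_i^*}{t_i^k}\big).
\end{align*}

We bound $\ip{g_k(y^k)}{y^k-x^*}$ from both sides. Since $x^*\in\K_j$, \eqref{eq:opt} gives
\begin{align*}
\ip{s_j^{k+1}}{y^k-x^*}&\ge\ip{s_j^{k+1}}{s_j^{k+1}-s_j^k},\\
\ip{t_i^{k+1}}{y^k-x^*}&\ge\ip{t_i^{k+1}}{t_i^{k+1}-t_i^k}+\tfrac{f_i(v_i^k)-f_i(x^*)}\gamma .
\end{align*}
Add these with the weights $q_j(s^{k+1})$ and $1/n$:
\begin{multline*}
\ip{g_k(y^k)}{y^k-x^*}\ge\Phi(s^{k+1})-\Phi(s^k)+D_\Phi(s^k,s^{k+1})\\
+\tfrac12\big(|t^{k+1}|^2-|t^k|^2+|t^{k+1}-t^k|^2\big)+\tfrac{F_k-f^*}\gamma .
\end{multline*}
On the other hand $g_k(y^k)=32(w^k-w^{k+1})$, so
\begin{multline*}
\ip{g_k(y^k)}{y^k-x^*}=16\big(\|w^k-x^*\|^2-\|w^{k+1}-x^*\|^2\\
+\|y^k-w^{k+1}\|^2-\|y^k-w^k\|^2\big).
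\end{multline*}
Here $y^k-w^{k+1}=\psi_k(y^k)/32$, whose norm is at most $\frac12\|y^k-w^k\|$ by \eqref{eq:rel}. Combining the two displays,
\begin{align}\label{eq:step}
U_{k+1}+\Xi_k+(F_k-f^*)/\gamma\le U_k .
\end{align}

Next, convexity, the inequalities $\ip{\lambda_j^*}{x_j^k-x^*}\le0$, \eqref{eq:kkt} and \eqref{eq:opt} give
\begin{align*}
F_k-f^*&\ge\textstyle\frac1n\sum_i\ip{\nu_i^*}{v_i^k-x^*}+\sum_j\ip{\lambda_j^*}{x_j^k-x^*}\\
&=\textstyle\frac1n\sum_i\ip{\nu_i^*}{v_i^k-y^k}+\sum_j\ip{\lambda_j^*}{x_j^k-y^k}\\
&=\gamma(c_k-c_{k+1}).
\end{align*}
Therefore
\begin{align}\label{eq:lyap}
U_{k+1}-c_{k+1}+\Xi_k\le U_k-c_k .
\end{align}
Initially $U_0-c_0\le16R^2$. Also $\gamma c_k\le\Lambda\|s^k\|_\infty+L(x^*)|t^k|$. Using \eqref{eq:philow} and completing squares,
\begin{multline*}
U_k-c_k\ge16\|w^k-x^*\|^2+\tfrac12\big(\|s^k\|_\infty-\Lambda/\gamma\big)^2\\
-\frac{\ln m}\beta-\frac{\Lambda^2+L(x^*)^2}{2\gamma^2}.
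\end{multline*}
Summing \eqref{eq:lyap} and multiplying by two gives \eqref{eq:energy}. It also gives $\sum_k\Xi_k\le E^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
By \eqref{eq:lyap} and \eqref{eq:philow}, the sequence $(w^k,s^k,t^k)$ is bounded. In particular the weights $q_j(s^k)$ are bounded away from zero. Since $\Xi_k\to0$, \eqref{eq:kl} shows that $s^{k+1}-s^k$, $t^{k+1}-t^k$ and $y^k-w^k$ tend to zero. By \eqref{eq:rel}, so does $g_k(y^k)$.

Let $(w^k,s^k,t^k)\to(\bar w,\bar s,\bar t)$ along a subsequence. By \eqref{eq:opt}, the points $y^k$, $x_j^k$ and $v_i^k$ tend to $\bar w$ along it. Subdifferentials and normal cones have closed graphs. Hence $\bar w$ is feasible, and it satisfies Assumption~\ref{ass:kkt} with $\nu_i^*=\gamma\bar t_i$ and $\lambda_j^*=\gamma q_j(\bar s)\bar s_j$.

Inequality \eqref{eq:lyap} holds for this choice as well. For it, $U_k-c_k$ differs by a constant from
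\begin{align*}
16\|w^k-\bar w\|^2+D_\Phi(s^k,\bar s)+\tfrac12|t^k-\bar t|^2 .
\end{align*}
This nonnegative sequence is nonincreasing and has a subsequence that tends to zero. So $w^k\to\bar w$, and $y^k$ and $\widehat y^{\,k}$ have the same limit. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textit{Accuracy.} By Lemma~\ref{lem:energy}, for all $l$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|s^l\|_\infty\le E+\Lambda/\gamma\le2E,\\
\|w^l-x^*\|\le E/\sqrt{32},\qquad\|y^l-w^l\|\le E/\sqrt{24}.
\end{gathered}
\end{equation}
In particular $\|\widehat y^{\,k}-x^*\|\le E/2$. Let $\widehat x_j\in\K_j$ and $\widehat v_i$ be the averages of $x_j^l$ and $v_i^l$ over $l<k$. By \eqref{eq:opt},
\begin{align*}
\widehat y^{\,k}-\widehat x_j=s_j^k/k,\qquad\widehat y^{\,k}-\widehat v_i=t_i^k/k .
\end{align*}
The first identity proves \eqref{eq:viol}. Use the second with the subgradient inequality at $\widehat y^{\,k}$, then Jensen's inequality, and then the sum of \eqref{eq:step} with $\Phi\ge0$:
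\begin{align*}
k\big(f(\widehat y^{\,k})-f^*\big)&\le\textstyle\sum_{l<k}(F_l-f^*)+L(\widehat y^{\,k})|t^k|\\
&\le16\gamma R^2-\tfrac\gamma2|t^k|^2+L(\widehat y^{\,k})|t^k| .
\end{align*}
Maximizing over $|t^k|$ gives the upper bound in \eqref{eq:obj}. For any $y$, convexity and \eqref{eq:kkt} give
\begin{align*}
f(y)-f^*&\ge-\textstyle\sum_j\ip{\lambda_j^*}{y-x^*}\\
&\ge-\textstyle\sum_j\ip{\lambda_j^*}{y-\Pi_j(y)}\ge-\Lambda\viol(y).
\end{align*}

\textit{Boundary trials.} Let $z$ be a base point of iteration $l$. By Lemma~\ref{lem:inner} and \eqref{eq:bounds}, $\|z-x^*\|\le3E/\sqrt{24}+E/\sqrt{32}\le E$. Since $x^*\in\K_j$,
\begin{align*}
\|e_j^l(z)\|\le\|z+s_j^l-x^*\|\le3E .
\end{align*}
Also $\beta^{-1/2}\le E$. Hence $A(z)\le4E$, and
\begin{align}\label{eq:radius}
\beta A(z)^2\le16\kappa,\qquad\varrho(z)\ge E/(896\kappa^2).
\end{align}
Let $b_l$ be the number of boundary trials in iteration $l$, and let $b:=\sum_{l<k}b_l$. By Lemmas~\ref{lem:inner} and~\ref{lem:energy}, the squared lengths of all accepted steps sum to at most $\frac92E^2/24=3E^2/16$. So
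\begin{align}\label{eq:b}
b\le\tfrac3{16}\,896^2\kappa^4=150528\,\kappa^4 .
\end{align}

\textit{Rejected trials.} In iteration $l$, let $z_0=w^l,z_1,\dots,z_{b_l}$ be the base points, and put $z_{b_l+1}:=y^l$. Assign to all trials with base point $z_i$ the reference matrix
\begin{align*}
H_{l,i}:=H(e^l(z_{i+1})),\qquad0\le i\le b_l .
\end{align*}
Since $\|z_{i+1}-z_i\|\le\varrho(z_i)$, Lemma~\ref{lem:model} applies. It shows that each rejected trial lowers the squared distance from $B$ to the current reference matrix by at least $16$. It also shows that $\|H_{l,i}-H_{l,i-1}\|_F\le\frac12$ for $1\le i\le b_l$. The last reference matrix of iteration $l$ is $H_{l,b_l}=H(s^{l+1})$. By the triangle inequality,
\begin{align*}
\|H_{l,0}-H(s^l)\|_F\le\tfrac12b_l+\|H(s^{l+1})-H(s^l)\|_F .
\end{align*}
List the reference matrices of the first $k$ iterations in order, preceded by $H(s^0)=0$. Let $\Gamma$ be the sum of the Frobenius distances between consecutive matrices in this list. Apply \eqref{eq:Hbreg} with $A=2E$, then the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy}:
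\begin{align*}
\Gamma&\le b+\textstyle\sum_{l<k}\|H(s^{l+1})-H(s^l)\|_F\\
&\le b+20\kappa\textstyle\sum_{l<k}\sqrt{2\beta D_\Phi(s^l,s^{l+1})}
\le b+20\kappa^{3/2}\sqrt k .
\end{align*}

By \eqref{eq:radius}, $B$ and all reference matrices have Frobenius norm at most $16\kappa$. Moving the reference matrix by a distance $\Delta$ therefore raises its squared distance from $B$ by at most $64\kappa\Delta$. That squared distance starts at zero and is never negative. Hence the number of rejected trials is at most
\begin{align*}
64\kappa\Gamma/16\le4\kappa b+80\kappa^{5/2}\sqrt k .
\end{align*}

\textit{Total.} Apart from its boundary and rejected trials, iteration $l$ has one evaluation at $w^l$ and one final trial. The total is at most
\begin{align*}
2k+5\kappa b+80\kappa^{5/2}\sqrt k .
\end{align*}
Now \eqref{eq:b} and $80\kappa^{5/2}\sqrt k\le k+1600\kappa^5$ give \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:geo}}\label{app:geo}
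The vectors $\nu_i^*,\lambda_j^*$ satisfy Assumption~\ref{ass:kkt} at every $x'\in X^*$. Indeed,
\begin{align*}
0=f(x')-f^*&\ge\textstyle\frac1n\sum_i\ip{\nu_i^*}{x'-x^*}\\
&=-\textstyle\sum_j\ip{\lambda_j^*}{x'-x^*}\ge0 .
\end{align*}
So each subgradient inequality and each normal cone inequality used here is tight. This implies $\nu_i^*\in\partial f_i(x')$ and $\lambda_j^*\in\mathcal N_j(x')$. Corollary~\ref{cor:main} can therefore be applied with the solution nearest to the starting point.

Let $R_l:=2^{-l}R$. For $0\le l<S$, run $l$ starts from the previous output, or from $w^0$ if $l=0$. It uses the parameters of Corollary~\ref{cor:main} for the radius $R_l$, and it makes $k_l:=\lceil31\cdot2^\theta GR_l^{1-\theta}/\mu\rceil$ iterations. If it starts within $R_l$ of $X^*$, then by \eqref{eq:tuned} its output has
\begin{align*}
M\le31GR_l/k_l\le\mu R_{l+1}^\theta .
\end{align*}
By Assumption~\ref{ass:growth}, this output is within $R_{l+1}$ of $X^*$. By induction the last output has $M\le\mu R_S^\theta\le\delta$.

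Run $l$ costs $3k_l+O(\ln^5m)$ evaluations. For $\theta=1$, $k_l\le1+62G/\mu$. For $\theta=2$, $\sum_lk_l\le S+248G/(\mu R_{S-1})$, and $\mu R_{S-1}^2>\delta$. Both bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:admm}}\label{app:admm}
By scaling, take $R=1$. Let $\sigma:=\sqrt n/(2k)\le\frac12$ and $a_{1,2}:=(\sigma,\pm\sqrt{1-\sigma^2})$. Let $\K_i:=\{x:\ip{a_i}x\ge\sigma\}$ for $i=1,2$. For $i>2$ let $\K_i:=\R^2$ and $a_i:=0$. The point $(1,0)$ is feasible. The $x$ update in \eqref{eq:admm} is a projection and does not depend on $\gamma$. Intersecting all sets with a sufficiently large ball makes them compact and does not change the first $k$ iterations.

Write $x_i^{l+1}=y^l-u_i^l+\alpha_i^{l+1}a_i$ with $\alpha_i^{l+1}\ge0$. Then
\begin{align*}
y^{l+1}&=y^l+\textstyle\frac1n\sum_i\alpha_i^{l+1}a_i,\\
u_i^{l+1}&=y^l-y^{l+1}+\alpha_i^{l+1}a_i .
\end{align*}
With $y^{-1}:=0$ and $\alpha_i^0:=0$, the projection formula gives, for $i=1,2$,
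\begin{align*}
\alpha_i^{l+1}=\max\{0,\ \alpha_i^l+\sigma-\ip{a_i}{2y^l-y^{l-1}}\}.
\end{align*}
By symmetry $\alpha_1^l=\alpha_2^l=:\alpha^l$ and $y^l=(\eta_l,0)$, where $\eta_{l+1}=\eta_l+2\sigma\alpha^{l+1}/n$. The sequence $\eta_l$ is nonnegative and nondecreasing, so $\alpha^{l+1}\le\alpha^l+\sigma$. Hence $\alpha^l\le l\sigma$ and $\eta_k\le\sigma^2k(k+1)/n\le\frac12$. Every convex combination of $y^0,\dots,y^k$ is therefore at distance at least $\sigma/2$ from $\K_1$. \qed

\subsection{Proof of Theorem~\ref{thm:span}}\label{app:span}
Number the agents so that the distance from agent $1$ to agent $2$ is $\Dm$. Let $p:=2(\lfloor T/\Dm\rfloor+1)$, $\alpha:=R/\sqrt p$ and $Q:=[-\alpha,\alpha]^p$. In this proof subscripts on $x$ and $y$ denote coordinates. Agents $1$ and $2$ hold
\begin{align*}
\K_1&:=\{x\in Q:x_1=\alpha,\ x_l=x_{l+1}\text{ for even }l<p\},\\
\K_2&:=\{x\in Q:x_l=x_{l+1}\text{ for odd }l<p\}.
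\end{align*}
All other sets equal $Q$. The only feasible point is $\alpha\mathbf 1$, which has norm $R$.

Let $\mathcal S_l$ be the span of the first $l$ coordinate vectors. The projections average the linked pairs and clip to $[-\alpha,\alpha]$, and $\Pi_1$ also sets the first coordinate to $\alpha$. Thus every local operation maps $\mathcal S_l$ into $\mathcal S_{l+1}$. For even $l$ only $\Pi_1$ can leave $\mathcal S_l$, and for odd $l$ only $\Pi_2$ can.

A vector outside $\mathcal S_{2l-2}$ can therefore originate only at agent $1$. A vector outside $\mathcal S_{2l-1}$ appears only after agent $2$ holds one outside $\mathcal S_{2l-2}$, which takes at least $\Dm$ further rounds. By induction, no vector outside $\mathcal S_{2l-1}$ exists before $l\Dm$ rounds have passed. Since $T<p\Dm/2$, the output has $y_p=0$.

Hence $\alpha=(\alpha-y_1)+\sum_{l<p}(y_l-y_{l+1})$. By the Cauchy--Schwarz inequality,
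\begin{align*}
\alpha^2/p&\le(\alpha-y_1)^2+\textstyle\sum_{l<p}(y_l-y_{l+1})^2\\
&\le2\dist(y,\K_1)^2+2\dist(y,\K_2)^2\le4\viol(y)^2 .
\end{align*}
So $\viol(y)\ge R/(2p)$. \qed

\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}
Let $\ell$ be the largest integer with $\ell^27^\ell\le m$, so that $\ell=\Theta(\ln m)$. Let $N:=\lfloor\ell/(64C^2)\rfloor$, which is positive for large $m$. Put $k:=\ell N$ and $p:=k+1$, and let $\mathbf e_l$ denote the coordinate vectors. Define integers $W_l$ backwards by $W_k:=2$, and, for $l<k$, by $W_l:=7W_{l+1}$ if $N$ divides $l$ and $W_l:=W_{l+1}$ otherwise.

The unit normals form $k$ groups.
\begin{itemize}
\item If $l<k$ and $N\nmid l$, group $l$ consists of $W_{l+1}$ copies of $(\mathbf e_l-\mathbf e_{l+1})/\sqrt2$.
\item If $l<k$ and $N\mid l$, group $l$ consists of $5W_{l+1}$ copies of $(7\mathbf e_l-\mathbf e_{l+1})/(5\sqrt2)$.
\item Group $k$ consists of the two vectors $(\mathbf e_k\pm\mathbf e_{k+1})/\sqrt2$.
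\end{itemize}
Each group has at most $W_1\le7^\ell$ members, so there are at most $k7^\ell\le m$ halfspaces. Let $\alpha:=R/(2N\sqrt k)$ and $b:=\alpha/\sqrt2$.

Define $x$ by $x_l:=\alpha(2N-((l-1)\bmod N))$ for $l\le k$, and $x_{k+1}:=0$. Then $\|x\|\le R$. For $l<k$ one has $x_l-x_{l+1}=\alpha$ if $N\nmid l$, and $7x_l-x_{l+1}=(5N+7)\alpha$ if $N\mid l$. Also $x_k\ge\alpha$. So $x$ is feasible.

The normals of group $l<k$ sum to $(W_l\mathbf e_l-W_{l+1}\mathbf e_{l+1})/\sqrt2$, and those of group $k$ sum to $W_k\mathbf e_k/\sqrt2$. Suppose that $\mathcal U_l\subseteq\mathcal S_l:=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_l\}$ for some $l<k$. The groups $1,\dots,l$ lie in $\mathcal S_{l+1}$. All later normals are orthogonal to $\mathcal U_l$, so they receive the same weight $\varphi_l(0)$, and their sum telescopes to $W_{l+1}\mathbf e_{l+1}/\sqrt2$. Hence $\mathcal U_{l+1}\subseteq\mathcal S_{l+1}$.

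After fewer than $k$ aggregations the output is therefore orthogonal to group $k$. Its violation is at least
\begin{align*}
b=\frac Rk\sqrt{\frac\ell{8N}}\ge\frac{\sqrt8\,CR}k .
\end{align*}
For $\varepsilon=2C/k$ the method thus needs at least $k$ aggregations. So $k\le k/2+Z(m)$, and $Z(m)\ge\ell N/2=\Omega(C^{-2}\ln^2m)$. \qed

\end{document}
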